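# Minimax rates for orthogonal moment problems with several sparse nuisance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse each nuisance function must be in a semiparametric problem defined by an orthogonal score. The score is assumed smooth, with square-integrable derivatives, and orthogonal throughout a convex class of conditional laws. The nuisance functions are bounded, variation independent, possibly weighted conditional means. Join two of them, or one to itself, when the corresponding entry of the expected Hessian of the score is not identically zero. Let $s_*$ be the maximum, over these edges, of the smaller of the two sparsities. One estimator, which does not know the sparsities, estimates the average score at the rate $n^{-1/2}+s_*\log(pn)/n$ for every fixed design with $p$ normalized regressors. Nuisance functions with sparsity above $s_*$ may be arbitrary. For every such score with at least one edge, this rate is minimax on most sign designs, provided $p\ge n\vee s_*^3$ and $s_*\log p\le n/\log^2n$. The estimator forecasts the nuisance values sequentially and is computationally expensive. A variant built on pilot estimators with the usual square-root Lasso rates attains the same rate in probability. It runs in polynomial time when the outcomes take finitely many values and the class of laws is a polytope. For regular $Z$-problems we obtain asymptotic normality when $s_*\log(pn)=o(\sqrt n)$, approximation errors are negligible, and the remaining nuisance functions can be estimated consistently at any rate.

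## 1. Introduction

Let $w_1,\dots,w_n$ be independent observations with fixed covariates $z_1,\dots,z_n$. The law $Q_i$ of $w_i$ may change with $i$, so errors may be heteroscedastic and non-Gaussian. A parameter $\theta_0$ solves

$$\frac1n\sum_{i=1}^n \mathrm E\,\psi(w_i,\theta_0,h_i)=0, \tag{1.1}$$

where $h_i\in\mathbb R^M$ holds the values at $z_i$ of $M$ unknown regression functions. The score $\psi$ is orthogonal, meaning that its derivative in the last argument has mean zero. The $m$th regression function has an approximation with $s_m$ terms in a dictionary $x_i=P(z_i)\in\mathbb R^p$, where $p$ may be much larger than $n$.

Belloni, Chernozhukov and Wang [3, Theorem 8] treated a generic problem of this kind. They showed that plugging in square-root Lasso estimates gives a $\sqrt n$-consistent, asymptotically normal estimator when $s_m\log(p\vee n)=o(\sqrt n)$ for every $m$. We ask which of these $M$ restrictions are needed, and what the best rate is when they fail.

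Answers are known for particular scores with two nuisance functions. When the bias is a product of two errors [20], cross-fitting needs only $s_1s_2\log^2p=o(n)$ [8]. Such product conditions cannot be improved if only $L^2$ error bounds are known [1]. With sparsity they can be improved. In Gaussian linear models, only the smaller of two sparsities must be below $\sqrt n/\log p$ [2, 13]. Bradic, Chernozhukov, Newey and Zhu [5] proved the corresponding necessary and sufficient condition for approximately sparse partially linear models. For general linear functionals they require either the product condition or enough sparsity of the regression itself. Wang and Shah [26] and Liu, Wang and Wang [15] obtained one-sided conditions for average treatment effects. These results use constructions specific to the score, independent identically distributed covariates, and regularity conditions on the design. Higher-order corrections [9, 17] reduce the bias under further structure on the noise or the design.

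Our first contribution is an answer for a general class of scores, described in Condition OS below. Write $m\sim m'$ if the $(m,m')$ entry of the expected Hessian of the score is not identically zero, allowing $m=m'$. We estimate the average score at the rate

$$\frac1{\sqrt n}+\frac{s_*\log (pn)}{n},\qquad s_*=\max_{m\sim m'}\ \min(s_m,s_{m'}). \tag{1.2}$$

The bound holds for every normalized design, including perfectly collinear ones, and the estimator does not know which nuisance functions are sparse.

The second contribution is a matching lower bound for every score in the class whose graph has an edge. It holds on most designs with entries $\pm1$, in the range $p\ge n\vee s_*^3$, $s_*\log p\le n/\log^2n$. In this range the $\sqrt n$ rate is attainable exactly when every edge has an endpoint with $s_m\log p=O(\sqrt n)$.

The third contribution is the method. It is known that bias can be reduced by making the sample analogues of the orthogonality equations hold at the estimated nuisance functions [21, 24]; see also [12, 14, 23]. Solving those equations makes the estimate at $z_i$ depend on $w_i$, which creates a new bias. We instead forecast $h_i$ before reading $w_i$. Orthogonality turns out to be the hypothesis under which the minimax theorem supplies forecasts that nearly satisfy the equations. This device is defensive forecasting [25], which is related to approachability [4], calibration [10] and online multicalibration [11]. Sequential one-step estimators appear in [16]. To our knowledge, the use of defensive forecasting to obtain (1.2) is new.

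The last contribution is asymptotic normality in (1.1) with the growth condition of [3] imposed on only one endpoint of each edge.

Our assumptions are not uniformly weaker than those of [3]. We need orthogonality over a convex class of laws, rather than only at the true law. We also need a known, fixed moment bound, so the procedure is not pivotal.

*Notation.* We write $\mathbb E_n$ for the average over $i\le n$ and $\|\mathbf v\|_n^2=\mathbb E_n v_i^2$ for $\mathbf v\in\mathbb R^n$. The design matrix $X$ has rows $x_i'$ and columns $\mathbf x_j$. The symbol $\partial_m$ denotes the derivative in the $m$th nuisance argument. We write $a\lesssim b$ for $a\le Cb$ and $a\lesssim_P b$ for $a=O_P(b)$. Throughout, $n\ge3$ and $M$ is fixed.

## 2. Setting and estimators

Until Section 5 the score is a scalar function $\psi(w,t)$, with $t\in\mathbb R^M$.

**Condition OS.** The laws $Q_i$ belong to a known convex set $\mathcal Q$. There are a known constant $L\ge1$ and a compact box $T\subset[-L,L]^M$ with nonempty interior such that the following hold.

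(i) For given functions $u_m(w)$ and $\omega_m(w)$, we have $\mathrm E_Q\omega_m\ge1/L$ on $\mathcal Q$, and
$$h(Q)=\big(\mathrm E_Qu_m/\mathrm E_Q\omega_m\big)_{m=1}^M$$
maps $\mathcal Q$ onto $T$.

(ii) The map $t\mapsto\psi(w,t)$ is twice continuously differentiable on $T$. A function $B(w)$ bounds the absolute values of $u_m$, $\omega_m$, $\psi$ and the first and second partial derivatives of $\psi$. Moreover, $\mathrm E_QB^2\le L^2$ on $\mathcal Q$.

(iii) $\mathrm E_Q\,\partial_m\psi(w,h(Q))=0$ for every $m$ and every $Q\in\mathcal Q$.

Taking $\omega_m=1$ gives ordinary conditional means. Taking $\omega_m$ to be an indicator gives conditional means within a subpopulation. Moment bounds and the restriction $h(Q)\in T$ are linear inequalities in $Q$, so they preserve convexity.

Put $h_i=h(Q_i)$ and $\mathbf h_m=(h_{im})_{i\le n}$. The target is

$$\bar\tau=\frac1n\sum_{i=1}^n\tau(Q_i),\qquad \tau(Q)=\mathrm E_Q\psi(w,h(Q)).$$

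### 2.1. The interaction graph

Let $H_{mm'}(Q)=\mathrm E_Q\,\partial_m\partial_{m'}\psi(w,h(Q))$. The *interaction graph* has vertices $1,\dots,M$ and an edge $m\sim m'$ whenever $H_{mm'}(Q)\ne0$ for some $Q\in\mathcal Q$. Loops are allowed. A *cover* is a set $S$ of vertices that contains an endpoint of every edge.

### 2.2. Sequential forecasts of the nuisance values

For use in Section 5, we allow $N$ scores $\psi^1,\dots,\psi^N$ that satisfy Condition OS with the same $\mathcal Q$, $h$ and $L$. Before that section, $N=1$. The procedure has two inputs:

- for each $m$, a nonempty finite set $\mathcal G_m\subset\mathbb R^n$ of *candidates*, with costs $V(\mathbf g)$ satisfying $\sum_{\mathbf g\in\mathcal G_m}e^{-V(\mathbf g)}\le1$;
- a dictionary with $\|\mathbf x_j\|_n\le1$, with costs $v_j$ satisfying $\sum_je^{-v_j}\le1$.

All costs are at least $1+\log N$. Put $A=L(L+M+1)$, $\eta=1/(12LA^2)$ and $\phi(y)=\max\{-1,\min(y,1)\}$.

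A *test* $k$ consists of a residual $R_k(w,t)$, stakes $b_{ki}(t)$ and a weight $\pi_k$. We use the following tests, for all $m$, $\mathbf g\in\mathcal G_m$, $j\le p$, $\ell\le N$ and both signs.

| Type | Residual $R_k(w,t)$ | Stake $b_{ki}(t)$ | Weight $\pi_k$ |
|---|---|---|---|
| I | $u_m(w)-t_m\omega_m(w)$ | $\eta(g_i-t_m)$ | $e^{-V(\mathbf g)}/(5M)$ |
| II | $\partial_m\psi^\ell(w,t)$ | $\pm\eta(g_i-t_m)$ | $e^{-V(\mathbf g)}/(5MN)$ |
| III | $\partial_m\psi^\ell(w,t)$ | $\pm x_{ij}\sqrt{v_j/n}$ | $e^{-v_j}/(5MN)$ |

The weights sum to at most one. Define

$$f_{ki}(w,t)=\exp\big\{\phi\big(b_{ki}(t)R_k(w,t)\big)-2A^2b_{ki}(t)^2\big\}.$$

The truncation $\phi$, in the manner of Catoni [7], lets us work with second moments only. Let $T_n\subset T$ be a grid of $O(n^{M/2})$ points that comes within $n^{-1/2}$ of every point of $T$ in the maximum norm.

**Algorithm 1.** Set $W_{k0}=\pi_k$. For $i=1,\dots,n$:

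1. Choose a probability distribution $\nu_i$ on $T_n$ such that
$$\sup_{Q\in\mathcal Q}\ \sum_{t\in T_n}\nu_i(t)\sum_kW_{k,i-1}\,\mathrm E_Qf_{ki}(w,t)\le e^{1/n}\sum_kW_{k,i-1}. \tag{2.1}$$
2. Draw $a_i$ from $\nu_i$, using fresh randomness.
3. Read $w_i$ and set $W_{ki}=W_{k,i-1}f_{ki}(w_i,a_i)$.

The estimator is $\hat\tau=\mathbb E_n\psi(w_i,a_i)$.

**Remark 1 (Why step 1 is possible).** If $Q$ were known, the forecast $t=h(Q)$ would give every residual mean zero. Since $\mathcal Q$ is convex, the minimax theorem provides one randomized forecast that does as well against all $Q\in\mathcal Q$ at once. Lemma 2 makes this precise.

## 3. Finite-sample analysis

The first lemma turns a vanishing block of the Hessian into an exact identity.

**Lemma 1 (Covers give exact robustness).** *Under Condition OS, let $S$ be a cover and $D$ its complement. Then for all $Q\in\mathcal Q$ and $a\in T$,*
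$$\mathrm E_Q\,\psi\big(w,(h(Q)_S,a_D)\big)=\tau(Q).$$

Let $\mu_{ki}=\int R_k(w,a_i)\,dQ_i(w)$ be the conditional mean of the $k$th residual at the forecast.

**Lemma 2 (The forecasts pass every test).** *Under Condition OS, step 1 of Algorithm 1 has a measurable solution. There is a random variable $Z\ge0$ with $\mathrm EZ\le4$ such that, for all tests $k$ simultaneously,*
$$\sum_ib_{ki}(a_i)\mu_{ki}\le3A^2\sum_ib_{ki}(a_i)^2+2\log(1/\pi_k)+Z. \tag{3.1}$$

Write $\Psi_i(t)=\mathrm E_{Q_i}\psi(w,t)$ and define the conditional bias

$$\Delta_n=\mathbb E_n\big[\Psi_i(a_i)-\tau(Q_i)\big].$$

Also put $\mathbf a_m=(a_{im})_{i\le n}$ and $\|a-h\|_n^2=\sum_m\|\mathbf a_m-\mathbf h_m\|_n^2$.

**Theorem 1 (Finite-sample bounds).** *Under Condition OS the following hold, with $C$ depending only on $M$ and $L$.*

*(a) For every $m$ and $\mathbf g\in\mathcal G_m$,*
$$\|\mathbf a_m-\mathbf h_m\|_n^2\le C\Big\{\|\mathbf h_m-\mathbf g\|_n^2+\frac{V(\mathbf g)+Z}{n}\Big\}.$$

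*(b) For every cover $S$ and all decompositions $\mathbf h_m=\mathbf g_m+X\delta_m+\mathbf r_m$ with $\mathbf g_m\in\mathcal G_m$, $m\in S$,*
$$|\Delta_n|\le C(1+Z)\sum_{m\in S}\Big\{\frac{V(\mathbf g_m)}n+\|\mathbf h_m-\mathbf g_m\|_n^2+\sum_j|\delta_{mj}|\sqrt{\frac{v_j}n}+\|\mathbf r_m\|_n\|a-h\|_n\Big\}.$$

*(c) We have $\mathrm E(\hat\tau-\bar\tau-\Delta_n)^2\le L^2/n$ and*
$$\mathrm E\big(\hat\tau-\mathbb E_n\psi(w_i,h_i)-\Delta_n\big)^2\le C\,\mathrm E\|a-h\|_n^2/n.$$

Parts (a) and (b) hold pathwise, so the decompositions may depend on the data. Since $T$ is bounded, $\|a-h\|_n\le C$ always. Part (b) therefore gives a bound that requires nothing of the nuisance functions outside $S$.

## 4. Minimax rates under primitive conditions

### 4.1. Upper bound for every design

Put $\lambda=\sqrt{\log(pn)/n}$ and measure sparsity by

$$s(\beta)=\sum_{j=1}^p\min(1,|\beta_j|/\lambda)\le\|\beta\|_0 .$$

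For $s=(s_1,\dots,s_M)\in[2,\infty]^M$, let $\mathcal P(s,X)$ be the set of $(Q_1,\dots,Q_n)\in\mathcal Q^n$ such that, whenever $s_m<\infty$,

$$\mathbf h_m=X\beta_m+\mathbf r_m,\qquad s(\beta_m)\le s_m,\qquad\|\mathbf r_m\|_n\le n^{-1/2}.$$

There is no restriction on $\mathbf h_m$ when $s_m=\infty$. Define $s_*$ by (1.2), with $s_*=0$ if the graph has no edges.

The inputs of Algorithm 1 are as follows. For each set of $k\ge0$ columns, take a $1/n$-net, in $\|\cdot\|_n$, of the ball of radius $n$ in their span. It can be chosen with at most $(3n^2)^k$ points. Give these points cost $4(k+1)\log(pn)$, and let every $\mathcal G_m$ be the union of the nets. A point in several nets receives its smallest cost. Take $v_j=\log(pn)$. Both summability conditions hold.

**Theorem 2 (Adaptive upper bound).** *Under Condition OS, for every $X$ with $\max_j\|\mathbf x_j\|_n\le1$ and every $s$,*
$$\sup_{\mathcal P(s,X)}\mathrm E|\hat\tau-\bar\tau|\le C\Big\{\frac1{\sqrt n}+\frac{s_*\log(pn)}n\Big\},$$
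*where $C$ depends only on $M$ and $L$. The estimator does not depend on $s$.*

### 4.2. Lower bound for every score

A *sign design* has first column $(1,\dots,1)'$ and all other entries in $\{-1,1\}$.

**Theorem 3 (Lower bound).** *Fix $\psi$ and $\mathcal Q$ satisfying Condition OS, and suppose the interaction graph has an edge. Let $n\to\infty$ with*
$$p\ge n\vee s_*^3,\qquad s_*\log p\le n/\log^2n.$$
*There is $c>0$, depending only on the objects in Condition OS, such that for a fraction of sign designs tending to one,*
$$\inf_{\tilde\tau}\ \sup_{\mathcal P(s,X)}\mathrm E|\tilde\tau-\bar\tau|\ge c\Big\{\frac1{\sqrt n}+\frac{s_*\log p}n\Big\}.$$
*The infimum is over all estimators. The bound already holds on the submodel with $\mathbf r_m=0$ and $\|\beta_m\|_0\le s_m$.*

Since $p\ge n$, Theorems 2 and 3 match up to a constant. The proof uses a sparse prior, as in [5, 6, 18], and a comparison of mixtures, as in [19]. Convexity of $\mathcal Q$ supplies the required submodel for an arbitrary score. Special designs, and smaller models with for instance a known error distribution, may permit faster rates.

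**Example S (Rearranged Sobolev balls).** Suppose the functions in some cover lie in $p$-rearranged Sobolev balls [3, Example S] of smoothness $\alpha>1/2$, for a uniformly bounded basis. Their $k$th largest coefficient among the first $p$ is $O(k^{-\alpha-1/2})$, so $s(\beta_m)\lesssim\lambda^{-2/(2\alpha+1)}$. The terms beyond the first $p$ contribute $O(p^{1/2-\alpha})$ uniformly. If $p$ is a sufficiently large power of $n$, Theorem 2 gives the bound
$$C\big\{n^{-1/2}+(\log n/n)^{2\alpha/(2\alpha+1)}\big\}\lesssim n^{-1/2}.$$
This holds for any placement of the $z_i$ and any nuisance functions outside the cover.

Theorem 1 also applies to classes that are not described by sparsity.

**Corollary 1 (Entropy conditions).** *Assume Condition OS. Suppose that for each $m$ in a cover, $\mathbf h_m$ belongs to a known set whose $\varepsilon$-covering number in $\|\cdot\|_n$ is at most $\exp(A_0\varepsilon^{-\kappa})$ for $0<\varepsilon\le1$. Here $A_0$ and $\kappa\in(0,2)$ are fixed. Then the inputs of Algorithm 1 can be chosen so that $\mathrm E|\Delta_n|\lesssim n^{-2/(2+\kappa)}$. In particular, $\mathrm E|\hat\tau-\bar\tau|\lesssim n^{-1/2}$.*

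### 4.3. Using square-root Lasso pilots

The nets in Section 4.1 are exponentially large. They can be replaced by a single candidate.

Split the indices into two halves. For each half and each $m$, compute a pilot $\mathbf g_m\in\mathbb R^n$ from the other half. Run Algorithm 1 on each half with this candidate, the columns $\mathbf x_j/2$, and all costs equal to $\log(pn)$. As before, let $\hat\tau=\mathbb E_n\psi(w_i,a_i)$.

**Condition PI.** We have $\max_j\|\mathbf x_j\|_n\le1$. For each $m$ in a cover $S$, we have $\mathbf h_m=X\beta_m+\mathbf r_m$, and both pilots have the form $\mathbf g_m=X\tilde\beta_m$. For some $s_m\ge1$,
$$\|\tilde\beta_m-\beta_m\|_1\lesssim_Ps_m\lambda,\qquad\|X(\tilde\beta_m-\beta_m)\|_n^2\lesssim_Ps_m\lambda^2 .$$

These are the rates in Condition AS of [3], now required only for $m\in S$. For conditional means, [3, Theorem 7] obtains them for the square-root Lasso under moment and sparse eigenvalue conditions. To pass from one half to the whole design, the eigenvalue conditions should hold on both halves.

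**Corollary 2 (Pilot version).** *Under Conditions OS and PI, with $\|\mathbf r_m\|_n\le1$ for $m\in S$,*
$$|\hat\tau-\bar\tau|\lesssim_Pn^{-1/2}+\sum_{m\in S}\big(s_m\lambda^2+\|\mathbf r_m\|_n\big).$$
*The procedure does not need to know $S$.*

**Remark 2 (Computation).** The pilot version has $M(2p+3)$ tests. If $w$ takes finitely many values and $\mathcal Q$ is a fixed polytope, (2.1) is a linear feasibility problem in $O(n^{M/2})$ variables, with slack of order $1/n$. Given the pilots, the running time is then polynomial in $n$ and $p$. For other classes, step 1 requires maximizing expectations over $\mathcal Q$, and we make no claim about its cost.

## 5. An application to generic semiparametric inference

We return to (1.1), with $\psi(w,\theta,t)\in\mathbb R^d$ and $d$ fixed.

**Condition Z.** (i) The set $\Theta\subset\mathbb R^d$ is fixed, compact and convex, and contains a ball of fixed radius around $\theta_0$.

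(ii) For every $\theta\in\Theta$, each component of $\psi(\cdot,\theta,\cdot)$ satisfies Condition OS with the same $\mathcal Q$, $h$ and $L$. The score is twice continuously differentiable in $(\theta,t)$, and $B$ bounds all its partial derivatives of order at most two.

(iii) The function $\bar\Psi(\theta)=n^{-1}\sum_i\mathrm E\psi(w_i,\theta,h_i)$ satisfies $\bar\Psi(\theta_0)=0$ and $\|\bar\Psi(\theta)\|\ge c\|\theta-\theta_0\|$ on $\Theta$.

(iv) The third moments of $\psi(w_i,\theta_0,h_i)$ are uniformly bounded. The eigenvalues of $\Omega_n=n^{-1}\sum_i\operatorname{Var}\psi(w_i,\theta_0,h_i)$ are bounded away from zero.

Run Algorithm 1 with the components of $\psi(\cdot,\theta,\cdot)$, for $\theta$ in a $1/n$-net of $\Theta$, as its scores. Then $N\lesssim n^d$, and we multiply all costs by a constant so that they exceed $1+\log N$. Let $\hat\theta$ minimize $\|\mathbb E_n\psi(w_i,\theta,a_i)\|$ over $\Theta$, and put $J_n=\partial_\theta\bar\Psi(\theta_0)$.

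**Theorem 4 (Asymptotic normality).** *Assume Condition Z and $\max_j\|\mathbf x_j\|_n\le1$. Let $S$ be a cover for each component of $\psi(\cdot,\theta_0,\cdot)$. Suppose one of the following holds.*

*(a) The nets of Section 4.1 are used. For every $m$, $\mathbf h_m=X\beta_m+\mathbf r_m$ with $s(\beta_m)\le s_m$ and $s_m\ge1$. Put $\varepsilon_n=\max_m(\lambda\sqrt{s_m}+\|\mathbf r_m\|_n)$.*

*(b) The pilots of Section 4.3 are used, and Condition PI holds for $S$. Every pilot satisfies $\|\mathbf g_m-\mathbf h_m\|_n\lesssim_P\varepsilon_n$, where $\varepsilon_n\ge\lambda$.*

*If*
$$\varepsilon_n\to0\quad\text{and}\quad\sqrt n\sum_{m\in S}\big(s_m\lambda^2+\varepsilon_n\|\mathbf r_m\|_n\big)\to0, \tag{5.1}$$
*then*
$$\sqrt n(\hat\theta-\theta_0)=-J_n^{-1}\sqrt n\,\mathbb E_n\psi(w_i,\theta_0,h_i)+o_P(1),\qquad \Omega_n^{-1/2}J_n\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,I).$$

Suppose $S$ contains every index, the $s_m$ all equal $s_0$, and $\|\mathbf r_m\|_n^2\lesssim s_0\lambda^2$. Then (5.1) in case (a) is the condition $s_0^2\log^2(pn)=o(n)$ of [3]. If instead $\|\mathbf r_m\|_n\lesssim n^{-1/2}$ on a smaller cover, the functions outside it may be estimated arbitrarily slowly.

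**Example PL (Partially linear regression).** Let $w=(y,d)$, let $h$ consist of the conditional means of $y$ and $d$, and take
$$\psi=(y-t_1)(d-t_2)-\theta(d-t_2)^2.$$
Here $H_{11}=0$, $H_{12}=1$ and $H_{22}=-2\theta$, so $\{2\}$ is a cover. Theorem 4 requires sparsity of $\mathrm E[d\mid z]$ and only consistency for $\mathrm E[y\mid z]$.

**Example MD (Missing outcomes).** Let $y$ be observed when $d=1$. The nuisance functions are $\mathrm E[y\mid d=1,z]$ and $\mathrm E[d\mid z]$, the second bounded away from zero. For a nonconstant $F\in C^3$, the average of $F(\mathrm E[y\mid d=1,z])$ has the score
$$\psi=F(t_1)+(d/t_2)F'(t_1)(y-t_1).$$
Then $H_{11}=-F''(t_1)$, $H_{12}=F'(t_1)/t_2$ and $H_{22}=0$. For affine $F$, $s_*=\min(s_1,s_2)$. For every other $F$, such as the log-odds, $s_*=s_1$. In the latter case the propensity score may be arbitrary, and no amount of sparsity in it improves the minimax rate in the range of Theorem 3.

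**Example ME (Mediation).** Let the treatment $d$, the mediator $b$ and the outcome $y$ be binary. The nuisance functions are $\pi=\mathrm P(d=1\mid z)$, $q_l=\mathrm P(b=1\mid d=l,z)$ and $\mu_l=\mathrm E[y\mid d=1,b=l,z]$, for $l=0,1$. All five lie in a fixed closed subinterval of $(0,1)$. The score of [22] for the mediation functional is

$$\psi=\frac d\pi\Big\{b\frac{q_0}{q_1}(y-\mu_1)+(1-b)\frac{1-q_0}{1-q_1}(y-\mu_0)\Big\}+\frac{1-d}{1-\pi}(\mu_1-\mu_0)(b-q_0)+q_0\mu_1+(1-q_0)\mu_0.$$

Differentiation shows that each $\mu_l$ is joined to $\pi$, $q_0$ and $q_1$, that $q_0\sim\pi$, and that there are no other edges. The minimal covers are
$$\{\mu_0,\mu_1,\pi\},\qquad\{\mu_0,\mu_1,q_0\},\qquad\{q_0,q_1,\pi\}.$$
In the range of Theorem 3, the $\sqrt n$ rate is attainable exactly when all three functions in one of these sets have sparsity $O(\sqrt n/\log p)$. The class $\mathcal Q$ is a polytope, so Remark 2 applies.

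## Appendix A. Proofs of Section 3

Condition OS(ii) justifies differentiation under expectations throughout.

**Proof of Lemma 1.** Since $h$ is onto, there is $Q'\in\mathcal Q$ with $h(Q')=(h(Q)_S,a_D)$. For $\gamma\in[0,1]$, put $Q_\gamma=(1-\gamma)Q+\gamma Q'$ and $t(\gamma)=h(Q_\gamma)$. Each coordinate of $t(\gamma)$ is a ratio of affine functions with positive denominator. It is therefore smooth, and it is constant if its values at the two endpoints agree. Hence $\dot t(\gamma)$ is supported on $D$.

Let $\Psi(t)=\mathrm E_Q\psi(w,t)$ and $G(t)=\mathrm E_{Q'}\psi(w,t)-\Psi(t)$. Orthogonality at $Q_\gamma$ reads
$$\nabla\Psi(t(\gamma))+\gamma\nabla G(t(\gamma))=0 .$$
Differentiating in $\gamma$ gives $H(Q_\gamma)\dot t+\nabla G(t(\gamma))=0$. Consequently,
$$\frac d{d\gamma}\Psi(t(\gamma))=-\gamma\,\nabla G(t(\gamma))'\dot t=\gamma\,\dot t'H(Q_\gamma)\dot t=0,$$
because no edge has both endpoints in $D$. Thus $\Psi(t(1))=\Psi(t(0))=\tau(Q)$. ∎

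**Proof of Lemma 2.** For all real $y$,
$$e^{\pm\phi(y)}\le1\pm y+y^2. \tag{A.1}$$
By Condition OS, every residual satisfies
$$\mathrm E_QR_k(w,t)^2\le A^2,\qquad|\mathrm E_QR_k(w,t)|\le A\|t-h(Q)\|_\infty .$$

*Step 1 (Existence).* Fix $i$ and the past, and define
$$U(t,Q)=\frac{\sum_kW_{k,i-1}\mathrm E_Qf_{ki}(w,t)}{\sum_kW_{k,i-1}}\in[0,e].$$
Given $Q$, choose $t\in T_n$ within $n^{-1/2}$ of $h(Q)$. With $b=b_{ki}(t)$, (A.1) gives
$$\mathrm E_Qe^{\phi(bR_k)}\le1+\frac{A|b|}{\sqrt n}+A^2b^2\le\exp\Big\{\frac1{4n}+2A^2b^2\Big\}.$$
So for each $Q$ there is a grid point with $U(t,Q)\le e^{1/(4n)}$.

The vectors $(U(t,Q))_{t\in T_n}$, $Q\in\mathcal Q$, form a convex set, since $U$ is affine in $Q$. This set is disjoint from the open orthant in which every coordinate exceeds $e^{1/(4n)}$. A separating hyperplane has a nonnegative normal vector. Normalizing it gives a distribution $\nu$ with
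$$\sum_t\nu(t)U(t,Q)\le e^{1/(4n)}\quad\text{for all }Q\in\mathcal Q.$$
As $U$ is bounded, (2.1) also has a solution with rational coordinates. Take the first one in a fixed enumeration. This choice is measurable, because the supremum in (2.1) is lower semicontinuous in the finitely many weights and stakes.

*Step 2 (The inequality).* Let $K_i=\sum_kW_{ki}$. The observation $w_i$ is independent of the past and of $a_i$. Applying (2.1) with $Q=Q_i$ gives $\mathrm EK_n\le e$.

Abbreviate $b_{ki}=b_{ki}(a_i)$ and $\phi_{ki}=\phi(b_{ki}R_k(w_i,a_i))$, and put
$$K'_n=\sum_k\pi_k\prod_{i=1}^n\exp\{-\phi_{ki}+b_{ki}\mu_{ki}-A^2b_{ki}^2\}.$$
By (A.1), each factor has conditional mean at most one, given the past and $a_i$. Hence $\mathrm EK_n'\le1$.

Bounding a single summand of $K_n$ or $K_n'$ by the whole sum gives
$$\sum_i(\phi_{ki}-2A^2b_{ki}^2)\le\log\frac{K_n}{\pi_k},\qquad\sum_i(-\phi_{ki}+b_{ki}\mu_{ki}-A^2b_{ki}^2)\le\log\frac{K_n'}{\pi_k}.$$
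Add these inequalities and use $\log y\le y$. This proves (3.1) with $Z=K_n+K_n'$. ∎

**Proof of Theorem 1.** For each test, $\log(1/\pi_k)$ is at most $C$ times the associated cost.

(a) A test of type I has $\mu_{ki}=\bar\omega_i(h_{im}-a_{im})$, where $\bar\omega_i=\mathrm E_{Q_i}\omega_m\in[1/L,L]$. Also,
$$\bar\omega_i(g_i-a_{im})(h_{im}-a_{im})\ge\frac{(g_i-a_{im})^2}{2L}-\frac L2(h_{im}-g_i)^2 .$$
Insert this into (3.1). Since $3A^2\eta=1/(4L)$, we obtain
$$\|\mathbf g-\mathbf a_m\|_n^2\le2L^2\|\mathbf h_m-\mathbf g\|_n^2+C\{V(\mathbf g)+Z\}/n. \tag{A.2}$$
The triangle inequality gives (a).

(b) Put $\zeta_{im}=\partial_m\Psi_i(a_i)$. By Lemma 1, $\tau(Q_i)=\Psi_i(h_{iS},a_{iD})$. Taylor expansion around $a_i$, in the coordinates of $S$ only, yields
$$|\Delta_n|\le\sum_{m\in S}\big|\mathbb E_n\zeta_{im}(a_{im}-h_{im})\big|+C\sum_{m\in S}\|\mathbf a_m-\mathbf h_m\|_n^2. \tag{A.3}$$
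Part (a) controls the second sum. For the first, write
$$\mathbf a_m-\mathbf h_m=(\mathbf a_m-\mathbf g_m)-X\delta_m-\mathbf r_m.$$
The two tests of type II for $\mathbf g_m$, together with (A.2), give
$$\big|\mathbb E_n\zeta_{im}(a_{im}-g_{im})\big|\le C\big\{\|\mathbf h_m-\mathbf g_m\|_n^2+(V(\mathbf g_m)+Z)/n\big\}. \tag{A.4}$$
The two tests of type III for column $j$, together with $\|\mathbf x_j\|_n\le1$, give
$$|\mathbb E_n\zeta_{im}x_{ij}|\le\frac{Cv_j+Z}{\sqrt{nv_j}}\le C(1+Z)\sqrt{v_j/n}. \tag{A.5}$$
Finally, $\partial_m\Psi_i(h_i)=0$, so $|\zeta_{im}|\le L\|a_i-h_i\|_1$. By the Cauchy–Schwarz inequality,
$$|\mathbb E_n\zeta_{im}r_{im}|\le C\|\mathbf r_m\|_n\|a-h\|_n. \tag{A.6}$$
Combining (A.3)–(A.6) proves (b).

(c) The variables $\psi(w_i,a_i)-\Psi_i(a_i)$ are martingale differences with second moments at most $L^2$. Their average is $\hat\tau-\bar\tau-\Delta_n$. Subtracting $\psi(w_i,h_i)-\Psi_i(h_i)$ leaves martingale differences with second moments at most $L^2\mathrm E\|a_i-h_i\|_1^2$. Both claims follow. ∎

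## Appendix B. Proofs of Section 4

**Lemma 3 (Approximation by a candidate).** *Suppose $\mathbf h_m=X\beta+\mathbf r$ with $s(\beta)\le s_m$, $1\le s_m\le\lambda^{-2}$, $\|\mathbf r\|_n\le1$ and $n\ge L+2$. Then $\mathbf h_m=\mathbf g+X\delta+\mathbf r'$ for a candidate $\mathbf g$ of Section 4.1, with*
$$V(\mathbf g)/n\lesssim s_m\lambda^2,\qquad\|\delta\|_1\le2s_m\lambda,\qquad\|X\delta\|_n^2\le s_m\lambda^2,\qquad\|\mathbf r'\|_n\le\|\mathbf r\|_n+1/n .$$

**Proof.** Write $\beta=\beta^++\beta^-$, where $\beta^+$ keeps the coordinates larger than $\lambda$ in absolute value. Then $\|\beta^+\|_0\le s_m$ and $\|\beta^-\|_1\le s_m\lambda$.

We use Maurey's sampling argument. If $\beta^-=0$, put $\gamma=0$. Otherwise, let $\gamma$ be the average of $\lceil s_m\rceil$ independent vectors, each equal to $\|\beta^-\|_1\operatorname{sign}(\beta_j^-)e_j$ with probability $|\beta_j^-|/\|\beta^-\|_1$. Then
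$$\mathrm E\|X(\beta^--\gamma)\|_n^2\le\|\beta^-\|_1^2/s_m\le s_m\lambda^2.$$
Fix a realization that satisfies this bound, and set $\delta=\beta^--\gamma$. The vector $X(\beta^++\gamma)$ uses at most $3s_m$ columns and has norm at most $L+2\le n$. Take $\mathbf g$ to be a net point within $1/n$ of it. ∎

**Proof of Theorem 2.** We always have $|\Delta_n|\le2L$. By Theorem 1(c), we may therefore assume $s_*\lambda^2\le1$ and $n\ge L+2$. The set $S=\{m:s_m\le s_*\}$ is a cover. Apply Lemma 3 for each $m\in S$, and then Theorem 1(b). This gives
$$|\Delta_n|\le C(1+Z)(s_*\lambda^2+n^{-1/2}).$$
Take expectations and use Theorem 1(c). ∎

**Proof of Theorem 3.** Fix an edge $m\sim m'$ with $\min(s_m,s_{m'})=s_*$. There are finitely many edges, so constants may depend on this choice.

*Step 1 (A curve of laws).* Choose $Q^0\in\mathcal Q$ with $H_{mm'}(Q^0)\neq0$. Choose also $2^M$ laws $Q^1,\dots,Q^{2^M}\in\mathcal Q$ that $h$ maps to the corners of $T$. For a probability vector $q$, put $Q_q=\sum_lq_lQ^l$, and write $h(q)$, $\tau(q)$ and $H(q)$ for the values at $Q_q$. The map $h$ is smooth, $\tau$ is continuously differentiable, and $H$ is continuous.

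Pick $q^*$ with positive entries and $H_{mm'}(q^*)\ne0$. Every corner has positive weight, so $t^*=h(q^*)$ is interior to $T$. The derivative of $h$ at $q^*$ in the direction of $Q^l$ has $j$th entry
$$\frac{\mathrm E_{Q^l}\omega_j}{\mathrm E_{Q_{q^*}}\omega_j}\big(h(Q^l)_j-t_j^*\big).$$
As $l$ runs over the corners, these vectors take all $2^M$ strict sign patterns. No nonzero vector is orthogonal to all of them, so they span $\mathbb R^M$.

If $m=m'$, put $v=e_m$. Otherwise put $v=e_m\pm e_{m'}$, choosing the sign so that $v'H(q^*)v\ne0$. By the implicit function theorem, there is a smooth curve $q(\xi)$, $|\xi|\le\xi_0$, with entries bounded away from zero, such that
$$q(0)=q^*,\qquad h(q(\xi))=t^*+\xi v .$$
Put $C_1=1+\sum_l\operatorname{Lip}(q_l)^2/\min_\xi q_l(\xi)$.

*Step 2 (Two hypotheses).* Draw $X$ uniformly from the sign designs. Let $k=\lfloor s_*\rfloor-1\ge s_*/3$, and form $k$ disjoint groups of $P=\lfloor(p-1)/k\rfloor$ columns, excluding the first column. Let $J$ consist of one uniformly chosen column from each group. Define
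$$\rho^2=\frac{k\log p}{6C_1n},\qquad\xi_i=\frac\rho{\sqrt k}\sum_{j\in J}x_{ij},$$
and let $\bar\xi_i$ be $\xi_i$ truncated to $[-\xi_0,\xi_0]$. Note that $\rho^2\le1/\log^2n$ and $n\rho^2\to\infty$.

Under the alternative, $w_i$ has law $Q_{q(\bar\xi_i)}$. Under the null, every $w_i$ has law $Q_{\bar q}$, where $\bar q=\mathrm Eq(\bar\xi_1)$.

The null belongs to $\mathcal P(s,X)$, since its nuisance functions are constant. The alternative belongs to $\mathcal P(s,X)$ whenever $\max_i|\xi_i|\le\xi_0$. Indeed, its functions with indices $m$ and $m'$ then use at most $k+1$ columns, and the others are constant. By Hoeffding's inequality, this event fails with probability at most $2n\exp\{-\xi_0^2/(2\rho^2)\}\to0$.

*Step 3 (Separation of the targets).* By symmetry $\mathrm E\bar\xi_1=0$. Hence $\bar q=q^*+O(\rho^2)$ and $\bar t:=h(\bar q)=t^*+O(\rho^2)$. Orthogonality at $Q_{q(\xi)}$ and Taylor's formula give
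$$\mathrm E_{Q_{q(\xi)}}\psi(w,\bar t)-\tau(q(\xi))=\tfrac12(\bar t-t^*-\xi v)'\{H(q^*)+E(\xi,\bar t)\}(\bar t-t^*-\xi v).$$
Here the matrix $E(\xi,\bar t)$ is bounded and tends to zero as $(\xi,\bar t)\to(0,t^*)$.

Average this identity over $\xi=\bar\xi_1$. By linearity in the law, the first term averages to $\tau(\bar q)$. Since $\mathrm E\xi_1^4\le3\rho^4$ and $\mathrm E\bar\xi_1^2/\rho^2\to1$,
$$\tau(\bar q)-\mathrm E\tau(q(\bar\xi_1))=\tfrac12\rho^2\{v'H(q^*)v+o(1)\}. \tag{B.1}$$

Given $J$, the alternative target $\mathbb E_n\tau(q(\bar\xi_i))$ is an average of independent identically distributed terms. Its variance is $O(\rho^2/n)=o(\rho^4)$. Thus, with probability tending to one, the two targets differ by at least $2c_1\rho^2$, for a constant $c_1>0$.

*Step 4 (The hypotheses are indistinguishable).* Generate each $w_i$ by first drawing a label $l$ from the mixing weights and then drawing from $Q^l$. Revealing the labels can only increase total variation distance. For the joint laws of $X$ and the labels, with $J$ averaged out,
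$$1+\chi^2=\mathrm E_{J,J'}\Big(1+\sum_l\frac{\operatorname{Cov}\{q_l(\bar\xi_1^J),q_l(\bar\xi_1^{J'})\}}{\bar q_l}\Big)^n .$$
Here $J'$ is an independent copy of $J$, and the covariance is over one row of $X$.

Let $N'=|J\cap J'|$. The sums $\xi_1^J$ and $\xi_1^{J'}$ have a common part of variance $\rho^2N'/k$. Their remaining parts are independent and identically distributed. Each covariance is therefore the variance of a Lipschitz function of the common part, and is at most $\operatorname{Lip}(q_l)^2\rho^2N'/k$.

Since $N'$ is binomial with parameters $k$ and $1/P$,
$$1+\chi^2\le\mathrm E\exp(C_1n\rho^2N'/k)=\mathrm E\,p^{N'/6}\le\exp(kp^{1/6}/P)\le\exp(4p^{-1/6})\to1 .$$
The last inequality uses $k\le p^{1/3}$ and $P\ge p/(4k)$.

*Step 5 (Fixing the design).* For a given $X$, add two quantities. The first is the total variation distance between the null and the mixture of alternatives. The second is the conditional probability that $J$ violates the membership in Step 2 or the separation in Step 3. The design has the same law under both hypotheses, so this sum has expectation tending to zero. It is therefore at most $1/2$ for a fraction of designs tending to one.

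Fix such a design and an estimator $\tilde\tau$. Apply the bound to the event $|\tilde\tau-\tau(\bar q)|<c_1\rho^2$. Either under the null or under some admissible alternative, the error of $\tilde\tau$ is at least $c_1\rho^2$ with probability at least $1/4$. This gives the term $s_*\log p/n$.

Finally, (B.1) shows that $\tau(q)$ is not constant. It therefore has a nonzero directional derivative at some $q$ with positive entries. Compare two identically distributed samples whose mixing weights differ by $c_2n^{-1/2}$ in that direction. Both belong to $\mathcal P(s,X)$, and their targets differ by order $n^{-1/2}$. For small $c_2$, their total variation distance is at most $1/2$. This gives the term $n^{-1/2}$. ∎

**Proof of Corollary 1.** For each $m$ in the cover, take $2^{-l}$-nets of its class for $l_0\le l\le l_1$, where
$$l_0=\lceil(\log_2n)/(2+\kappa)\rceil,\qquad l_1=\lceil\log_2n\rceil.$$
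Use the coarsest net as $\mathcal G_m$, with cost $1+A_02^{\kappa l_0}$. For the other indices, take $\mathcal G_m=\{0\}$ with cost one. As dictionary, use all normalized nonzero differences between points of levels $l$ and $l-1$, with cost $2A_02^{\kappa l}+l+\log M$.

Successive nearest points give $\mathbf h_m=\mathbf g+X\delta+\mathbf r$. Here $\|\mathbf h_m-\mathbf g\|_n\le2^{-l_0}$ and $\|\mathbf r\|_n\le1/n$, and $\delta$ has one coefficient of size at most $3\cdot2^{-l}$ at each level. Theorem 1(b) gives
$$\mathrm E|\Delta_n|\lesssim\frac{2^{\kappa l_0}}n+2^{-2l_0}+\sum_{l>l_0}\frac{2^{-l(1-\kappa/2)}}{\sqrt n}+\frac1n\lesssim n^{-2/(2+\kappa)}.$$
Theorem 1(c) completes the proof. ∎

**Proof of Corollary 2.** Condition on one half of the sample and apply Theorem 1 to the other, with $\delta_m=2(\beta_m-\tilde\beta_m)$. Each half has at least $n/3$ points, so the columns $\mathbf x_j/2$ are normalized on it. Condition PI and $Z\lesssim_P1$ give
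$$|\Delta_n|\lesssim_P\sum_{m\in S}\big(s_m\lambda^2+\|\mathbf r_m\|_n^2+\|\mathbf r_m\|_n\|a-h\|_n\big) \tag{B.2}$$
on each half. Now use $\|\mathbf r_m\|_n\le1$, $\|a-h\|_n\le C$ and Theorem 1(c), and add the contributions of the two halves. ∎

## Appendix C. Proofs of Section 5

**Proof of Theorem 4.** In case (b), Steps 1 and 2 are applied to each half, conditionally on the other.

*Step 1 (Consistency of the forecasts).* Theorem 1(a), together with Lemma 3 in case (a), gives $\|a-h\|_n\lesssim_P\varepsilon_n$. Since $T$ is bounded, $\mathrm E\|a-h\|_n^2\to0$.

*Step 2 (The moment at $\theta_0$).* Fix a component of $\psi$, and let $\theta'$ be a net point within $1/n$ of $\theta_0$. Inequality (A.3) holds for the score at $\theta_0$. Replacing $\theta_0$ by $\theta'$ in $\zeta_{im}$ changes its right side by $O(1/n)$, because the mixed derivatives are bounded by $B$ and $T$ is bounded. Inequalities (A.4)–(A.6) hold for the score at $\theta'$. Thus Theorem 1(b) holds at $\theta_0$, with an additional term $O(1/n)$.

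Use Lemma 3 in case (a), and the decomposition leading to (B.2) in case (b). In both cases $\|\mathbf r_m\|_n\lesssim\varepsilon_n+\lambda\sqrt{s_m}$ for $m\in S$. Hence
$$|\Delta_n|\lesssim_P\sum_{m\in S}\big(s_m\lambda^2+\varepsilon_n\|\mathbf r_m\|_n\big)+1/n=o(n^{-1/2}).$$
Put $G(\theta)=\mathbb E_n\psi(w_i,\theta,a_i)$. The martingale bound in Theorem 1(c) uses only that $a_i$ precedes $w_i$, so it applies at $\theta_0$. With Step 1, it gives
$$G(\theta_0)=\mathbb E_n\psi(w_i,\theta_0,h_i)+o_P(n^{-1/2}). \tag{C.1}$$

*Step 3 (Linearization).* Replacing $a_i$ by $h_i$ changes $G$ and $\partial_\theta G$, uniformly on $\Theta$, by at most
$$C\{\mathbb E_nB(w_i)^2\}^{1/2}\|a-h\|_n=o_P(1).$$
After this replacement, both are averages of independent terms with bounded variances. They are Lipschitz in $\theta$ with constant $O_P(1)$. Chebyshev's inequality on finite nets shows that $G-\bar\Psi$ and $\partial_\theta G-\partial_\theta\bar\Psi$ tend to zero in probability, uniformly on $\Theta$.

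Since $\|G(\hat\theta)\|\le\|G(\theta_0)\|=o_P(1)$, Condition Z(iii) gives $\hat\theta-\theta_0=o_P(1)$. The same condition bounds the singular values of $J_n$ from below. With probability tending to one, $\hat\theta$ is therefore interior and $\partial_\theta G(\hat\theta)$ is invertible. The first-order condition for minimizing $\|G\|^2$ then forces $G(\hat\theta)=0$. Consequently,
$$0=G(\theta_0)+\{J_n+o_P(1)\}(\hat\theta-\theta_0).$$
Together with (C.1), this proves the expansion. Lyapunov's theorem and Condition Z(iv) give the normal limit. ∎
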